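# Reduction of the total count and attainable covariance deficits for stable count laws

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized covariance deficit of a real-stable count law does not change when independent copies of the count vector are added. We ask how many balls are needed to produce a given deficit, and show that polynomially many suffice, however large the original total. If a stable law has mean profile $q$ and deficit $D$, then every total above an explicit polynomial in $1/(\varepsilon\min_iq_i)$ supports a stable law with the same profile and with deficit exactly $(1-\varepsilon)D+\frac{\varepsilon}{2}(I-\sqrt q\sqrt q^{\,T})$. The same law approximates the distribution of the Bernoulli parameters of every subset count. It follows that the closure of the attainable covariances has an intrinsic description and is computable, although it is not semialgebraic for eight categories. Within the determinantal subclass, no computable bound on the total exists. The exponents in our bound are not claimed to be optimal.

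**Keywords.** count distributions; covariance realizability; degree reduction; plurisubharmonic functions; real-stable polynomials.

## 1 Introduction and relation to previous work

Consider a random allocation $A=(A_1,\dots,A_m)$ of $k$ balls to $m\ge2$ categories. Its law is *stable* if $p(z)=\mathbb E\prod_iz_i^{A_i}$ does not vanish when all $\operatorname{Im}z_i>0$. Put $q=\mathbb EA/k$, $Q=\operatorname{diag}(q)$ and $\Pi=I-\sqrt q\sqrt q^{\,T}$. Schubr [1] bases confidence bounds and parity certificates on the deficit

$$D=\Pi-\tfrac1kQ^{-1/2}\operatorname{Cov}(A)Q^{-1/2}.$$

Lemmas 2.1 and 2.2 of [1] give $0\preceq D\preceq\Pi$ and $D_{ii}\le(k-1)q_i$. The second inequality can be read as a lower bound on the number of balls needed to produce $(q,D)$. Our question is the converse. If $(q,D)$ arises at some total, possibly enormous, how small a total produces it approximately?

For sums of independent categorical draws one can subsample the summands. A general stable polynomial has no factors to sample. Discarding balls at random preserves stability, but keeping $d$ of them multiplies $D$ by $(d-1)/(k-1)$. Compactness shows that some total depending only on $q$ and the accuracy suffices, but gives no estimate of it. We know of no earlier effective bound independent of $k$.

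The closest earlier work concerns Gram matrices of positive semidefinite matrices, which describe the covariances of determinantal laws. Abbasi, Klingler and Netzer [2] reduce the size of such Gram representations. Their bounds involve the traces of the factors and, in our normalization, grow with $k$. The theorem $\mathrm{MIP}^*=\mathrm{RE}$ [3] rules out computable dimension reduction for quantum strategies, and Proposition 5.2 transfers this obstruction to determinantal laws. Our main result, Theorem 3.1, shows that the obstruction disappears in the stable class, where the bound is polynomial.

The proof approximates the fractional power $p^{d/k}$ by a polynomial. Cutting off a holomorphic function and correcting it by Hörmander's estimate [4] is a standard method. Duval and Sibony [5] and Guedj [6] use such estimates to approximate positive closed currents by hypersurfaces with control of supports. Stability requires more than zeros near the permitted set: restrictions to real lines must be exactly real-rooted. We obtain this from de Bruijn's strip-shrinking theorem [7], much as Rudin [8] uses a reflection to produce rational inner approximants on the polydisc. What is new is a weight adapted to the stability domain, with bounds free of $k$, and a correction that restores stability while prescribing the covariance exactly.

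## 2 Stable counts and their potentials

For real $x$, write $p(t\mathbf 1-x)=\prod_{j=1}^k(t-\lambda_j(x))$. The roots are real, and we call $\nu_x=k^{-1}\sum_j\delta_{\lambda_j(x)}$ the *root law*. When $x$ is the indicator of a set $S$, the roots are the Bernoulli parameters of $A_S=\sum_{i\in S}A_i$. The first two moments of $\nu_x$ are $q^Tx$ and $x^TMx$, where

$$M=Q-\tfrac1k\operatorname{Cov}(A)=qq^T+Q^{1/2}DQ^{1/2};\tag{1}$$

see [1, Lemma 2.1]. Since $M\mathbf 1=q$, the matrix $M$ records both $q$ and $D$.

Let $T=\{z\in\mathbb C^m:\operatorname{Re}z_i>0\text{ for all }i\}$ and $\Omega=\bigcup_{c\ne0}cT$. A *stable potential* is a plurisubharmonic function $\varphi$ on $\mathbb C^m$ that is pluriharmonic on $T$ and satisfies

$$\varphi(\mathbf 1)=0,\qquad\varphi(cz)=\varphi(z)+\log|c|,\qquad\varphi(\bar z)=\varphi(z).$$

A stable count law has the potential $k^{-1}\log|p|$. Stable potentials form a convex set, and their definition involves no total count.

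**Lemma 2.1** (Root laws of a potential). *For a stable potential $\varphi$ and real $x$, there is a probability measure $\nu_x$ on $[\min x,\max x]$ with*

$$\varphi(t\mathbf 1-x)=\int\log|t-\lambda|\,d\nu_x(\lambda).$$

*Its first two moments are $q^Tx$ and $x^TMx$, where $q=\nabla\varphi(\mathbf 1)$ and $M=-\nabla^2\varphi(\mathbf 1)$ are derivatives in real directions.*

*Proof.* The left side is subharmonic in $t$. It is harmonic off the interval, because there $t\mathbf 1-x\in\Omega$. At infinity it equals $\log|t|+\varphi(\mathbf 1-x/t)=\log|t|+o(1)$. The Riesz decomposition and Liouville's theorem give the representation. Expanding in real $1/t$ gives the moments. □

In particular $q$ is a probability vector. When it is positive, we define the deficit of $\varphi$ by $M=qq^T+Q^{1/2}DQ^{1/2}$, as in (1).

We use the auxiliary functions

$$h_{ij}(z)=\frac1\pi\int_0^\pi\log\Big|\frac{z_i+z_j}2+\frac{z_i-z_j}2\cos\omega\Big|\,d\omega=2\log\max_\pm\frac{|\sqrt{z_i}\pm\sqrt{z_j}|}2.$$

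For the equality, factor the expression inside the modulus as $(a_++a_-e^{i\omega})(a_++a_-e^{-i\omega})$, with $a_\pm=(\sqrt{z_i}\pm\sqrt{z_j})/2$, and apply Jensen's formula. The integral shows that $h_{ij}$ is plurisubharmonic. On $T$, with principal square roots, the plus sign gives the maximum. So $h_{ij}$ is a stable potential, and its root law is the arcsine law between $x_i$ and $x_j$.

On $\Omega$, use the principal logarithm to define

$$\zeta_{ij}=\tanh\big(\tfrac14\operatorname{Log}(z_i/z_j)\big),\qquad r=\max_{i<j}|\zeta_{ij}|<1.$$

On $T$ we have $\zeta_{ij}=(\sqrt{z_i}-\sqrt{z_j})/(\sqrt{z_i}+\sqrt{z_j})$. By scale invariance,

$$|\zeta_{ij}|=\tfrac14|z_i-z_j|\,e^{-h_{ij}}\quad\text{on }\Omega.\tag{2}$$

**Lemma 2.2** (Geometry of the stability domain). *Let $\Omega_0=\Omega\cap\{z_m=1\}$, with coordinates $w_i=\operatorname{Log}z_i$.*

1. *The function $r$ is $1$-Lipschitz in $w$ for the maximum norm.*
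2. *For $0<\Delta<1$, the set $\{r\le1-\Delta\}$ is compact in $\Omega_0$, and $\Delta^2/4\le|z_i|\le4/\Delta^2$ on it.*
3. *If $x\in[-1,1]^m$, $0<b\le1$ and $\operatorname{dist}(t,[-1,1])>b$, then $r(t\mathbf 1-x)\le1-b/2$.*

*Proof.* In these coordinates $\Omega_0$ is the convex set $\{|\operatorname{Im}(w_i-w_j)|<\pi\text{ for all }i,j\}$, with $w_m=0$, and $\zeta_{ij}=\tanh((w_i-w_j)/4)$. The bound $|1-\zeta_{ij}^2|\le2$ on the derivative of $\tanh$ proves (1).

At each finite boundary point $r$ tends to one. Also $|w_i|\le4\operatorname{artanh}r\le2\log(2/\Delta)$ when $r\le1-\Delta$. This proves (2).

For (3), write $t=(\xi+\xi^{-1})/2$ with $|\xi|<1$. Each $\zeta_{ij}(\mathbf 1-x/t)$ is a holomorphic self-map of the $\xi$-disc fixing zero, so the Schwarz lemma gives $r\le|\xi|$. If $|\xi|\ge1-b/2$, then $|t-\cos\arg\xi|\le(|\xi|^{-1}-|\xi|)/2\le b$, contrary to the hypothesis. □

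## 3 Reduction of the total count

Write $\operatorname{osc}x=\max x-\min x$, and let $W_1$ denote Wasserstein distance.

**Theorem 3.1** (A polynomial total suffices). *There is an absolute constant $C$ with the following property. Take a stable count law of any total, or more generally a stable potential, with $q_*=\min_iq_i>0$. Let $0<\varepsilon<1$, and let $d$ be any integer with*

$$d\ge\frac{Cm^2}{\varepsilon^4q_*^6}\log^2\frac2{\varepsilon q_*}.\tag{3}$$

*Then there is a stable count law with total $d$, mean profile $q$, and deficit*

$$D'=(1-\varepsilon)D+\frac\varepsilon2\Pi.\tag{4}$$

*Its root laws satisfy*

$$W_1(\nu'_x,\nu_x)\le2\varepsilon\operatorname{osc}x\qquad(x\in\mathbb R^m).\tag{5}$$

Since $m\le1/q_*$, the threshold is polynomial in $1/(\varepsilon q_*)$. Corollary 4.1 removes $q_*$ when the mean may move slightly.

### 3.1 Parameters and smoothing

Set

$$b=\frac{\varepsilon q_*}{100\sqrt d},\qquad\Delta=\frac b8,\qquad\tau=\frac{b^2}{q_*},\qquad\gamma=(d-1)\tau\le10^{-4}\varepsilon^2,$$

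$$y=\frac{3-\varepsilon}{3+4\gamma},\qquad\theta=1-\sqrt y,\qquad\alpha=1-\frac{1-\varepsilon}y,\qquad L=\alpha dq_*^2.$$

Then $\varepsilon/3\le1-y\le\varepsilon/2$, and direct substitution gives

$$\frac\varepsilon6\le\theta\le\frac\varepsilon2,\qquad\frac\varepsilon2\le\alpha\le\varepsilon,\qquad y(1-\alpha)=1-\varepsilon,\qquad y\Big(\frac{3\alpha}4+\gamma\Big)=\frac\varepsilon2.\tag{6}$$

For any prescribed absolute constant $C_1$, a large enough $C$ in (3) ensures

$$L\Delta\ge C_1m\log(1/\Delta).\tag{7}$$

Indeed, put $\ell=\log(2/(\varepsilon q_*))\ge1$ and write $\sqrt d=Km\ell\varepsilon^{-2}q_*^{-3}$, so that $K\ge\sqrt C$. Then $L\Delta\ge Km\ell/1600$, whereas $\log(1/\Delta)\le\log(800K)+6\ell$.

Let $\varphi$ be the given potential, and define

$$\psi=(1-\alpha)\varphi+\alpha\sum_{i,j}q_iq_jh_{ij},\qquad\sigma(z)=z^T(Q-qq^T)z.$$

Denote the root laws of $\psi$ by $\mu_x$. The arcsine law between $x_i$ and $x_j$ has mean $(x_i+x_j)/2$ and variance $(x_i-x_j)^2/8$. The mixture with weights $q_iq_j$ therefore has mean $q^Tx$ and variance $\sigma(x)/2+\sigma(x)/4$. Hence $\mu_x$ has mean $q^Tx$ and

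$$\operatorname{Var}\mu_x=(1-\alpha)\operatorname{Var}\nu_x+\tfrac34\alpha\sigma(x).\tag{8}$$

On the convex set $T$, choose a holomorphic $F$ with $\operatorname{Re}F=\psi$ and $F(\mathbf 1)=0$. Uniqueness gives $F(\bar z)=\overline{F(z)}$. For $z\in T$, the set $\{c:cz\in T\}$ is convex, and on it $F(cz)=F(z)+\operatorname{Log}c$. As $d$ is an integer, $G=e^{dF}$ extends to a single-valued holomorphic function on $\Omega$ with

$$G(cz)=c^dG(z),\qquad|G|=e^{d\psi}.$$

### 3.2 Weighted polynomial approximation

We use Hörmander's theorem [4, Theorem 4.4.2] in the following form. Let $\Psi$ be plurisubharmonic on $\mathbb C^n$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-2\Psi}<\infty$. Then $\bar\partial v=g$ has a solution with

$$\int|v|^2e^{-2\Psi}(1+|z|^2)^{-2}\le\int|g|^2e^{-2\Psi}.\tag{9}$$

**Lemma 3.2.** *There is a real homogeneous polynomial $f$ of degree $d$ such that $|f/G-1|\le1/2$ on $\{z\in\Omega:r\le1-4\Delta\}$, and $f-G$ vanishes to order at least three at $\mathbf 1$.*

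*Proof.* Define

$$\Psi=\max_{i<j}\Big\{(d\psi-Lh_{ij})+L\log\frac{|z_i-z_j|}4\Big\}.$$

Here $d\psi-Lh_{ij}$ means that the coefficient $d\alpha q_iq_j$ of $h_{ij}$ is reduced by $L$. That coefficient stays nonnegative, which is the purpose of the smoothing. Thus $\Psi$ is plurisubharmonic on $\mathbb C^m$ and $\Psi(cz)=\Psi(z)+d\log|c|$. By (2),

$$e^\Psi=|G|\,r^L\quad\text{on }\Omega.$$

Work in the chart $z_m=1$, identified with $\mathbb C^n$ for $n=m-1$. On $\Omega_0$, let $\chi$ equal one for $r\le1-2\Delta$, equal zero for $r\ge1-\Delta$, and be linear in $r$ between. By Lemma 2.2, $\chi G$ extends by zero to a compactly supported Lipschitz function. Put $g=\bar\partial(\chi G)=G\,\bar\partial\chi$.

On $\{r\le1-\Delta\}$, Lemma 2.2 bounds the volume, $|\bar\partial\chi|$, $1+|z|^2$, and the Jacobians between $z$ and $w$ by $\Delta^{-O(m)}$, with absolute implied constants. Consequently

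$$\int|g|^2e^{-2\Psi}=\int|\bar\partial\chi|^2r^{-2L}\le\Delta^{-O(m)}(1-2\Delta)^{-2L}.$$

The function $G$ has cancelled, so this estimate is uniform over all potentials.

Take $v$ from (9) and put $f=\chi G-v$. This function is entire. Homogeneity and upper semicontinuity give $e^{2\Psi}\le\text{const}\cdot(1+|z|^2)^d$, so

$$\int|f|^2(1+|z|^2)^{-d-2}<\infty.$$

The homogeneous Taylor components of $f$ are orthogonal on spheres. A nonzero component of degree $j$ therefore requires $j+n<d+2$. Hence $f$ is a polynomial of degree at most $d$.

On $\{r<1-2\Delta\}$, the function $E=1-f/G=v/G$ is holomorphic, and (9) gives

$$\int_{\{r<1-2\Delta\}}|E|^2r^{-2L}\,dV(w)\le\Delta^{-O(m)}(1-2\Delta)^{-2L}.\tag{10}$$

Around a point with $r\le1-4\Delta$, the $w$-polydisc of radius $\Delta$ lies in $\{r\le1-3\Delta\}$, by Lemma 2.2. The mean-value inequality on this polydisc and (7) give, at its center,

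$$|E|^2\le\Delta^{-O(m)}\Big(\frac{1-3\Delta}{1-2\Delta}\Big)^{2L}\le\Delta^{-O(m)}e^{-2L\Delta}\le\frac14.$$

Also $r\le|w|$, so finiteness of (10) forces $E$ to vanish at $w=0$ to order greater than $L-n$. By (7), $L-n\ge3$.

Replace $f(z)$ by $(f(z)+\overline{f(\bar z)})/2$. Both conclusions persist, because $G$ and $r$ respect conjugation. Finally homogenize to degree $d$. □

### 3.3 Restoring stability

**Lemma 3.3** (Backward heat flow). *Let $R$ be a real monic polynomial of degree $d$ whose roots satisfy $|\operatorname{Im}\lambda|\le\beta$ and $\operatorname{Re}\lambda\ge a$. For $s\ge0$, put $R_s=e^{-(s/2)\partial_t^2}R$. The roots of $R_s$ satisfy*

$$|\operatorname{Im}\lambda|^2\le\max\{\beta^2-s,0\},\qquad\operatorname{Re}\lambda\ge a-2\sqrt{sd}.$$

*For every entire function $g$,*

$$\frac{\partial}{\partial s}\sum_jg(\lambda_j)=\sum_{j<l}\frac{g'(\lambda_j)-g'(\lambda_l)}{\lambda_j-\lambda_l},\tag{11}$$

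*where a quotient at coincident roots means $g''(\lambda_j)$.*

*Proof.* These facts are classical. De Bruijn [7] shows that passing from $R$ to $(R(t+i\eta)+R(t-i\eta))/2$ replaces $\beta^2$ by $\max\{\beta^2-\eta^2,0\}$. Apply this $N$ times with $\eta^2=s/N$, and let $N\to\infty$.

Walsh's theorem [9, §18] states that if a half-plane contains all roots of $R$, then each root of $\sum_jc_jR^{(j)}$ is the sum of a point of that half-plane and a root of $\sum_jc_j(t^d)^{(j)}$. Here the latter is a scaled Hermite polynomial. Its roots are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{sj}$, $1\le j<d$. They have modulus at most $2\sqrt{sd}$.

Finally, differentiate $\frac1{2\pi i}\oint gR_s'/R_s$ in $s$ and integrate by parts. The result is $\frac1{2\pi i}\oint g'R_s''/(2R_s)$. The identity $R_s''/(2R_s)=\sum_{j<l}(t-\lambda_j)^{-1}(t-\lambda_l)^{-1}$ gives (11). □

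*Proof of Theorem 3.1.* Let $\partial=\sum_i\partial/\partial z_i$, so that $\partial\sigma=0$. With $f$ from Lemma 3.2, define

$$H=\exp\big(-\tfrac\tau2\sigma\,\partial^2\big)f,\qquad P(z)=H\big((1-\theta)z+\theta(q^Tz)\mathbf 1\big).$$

These are real homogeneous polynomials of degree $d$, equal to one at $\mathbf 1$. We show that $P$ generates the required law.

*Stability.* For real $x$, the polynomial $f_x(t)=f(t\mathbf 1-x)$ is monic, and

$$H(t\mathbf 1-x)=e^{-(s/2)\partial_t^2}f_x(t),\qquad s=\tau\sigma(x).$$

Roots transform affinely under $x\mapsto cx+c'\mathbf 1$. Call $x$ *normalized* if $\min x=-1$ and $\max x=1$. For such $x$, Lemmas 2.2(3) and 3.2 place all roots of $f_x$ within distance $b$ of $[-1,1]$. Also $2q_*\le\sigma(x)\le1$, so $s\ge b^2$. By Lemma 3.3, $H(t\mathbf 1-x)$ is real-rooted. This extends to all real $x$, the constant case being immediate.

For a coordinate vector $x=e_i$, the roots of $f_x$ have real part at least $-b/2$, and $\sigma(e_i)\le q_i$. The roots of $H(t\mathbf 1-e_i)$ are therefore at least

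$$-\frac b2-2\sqrt{\tau q_id}\ \ge\ -\frac{3\varepsilon q_i}{100}\ >\ -\theta q_i.$$

Passing from $H$ to $P$ sends each root $\lambda$ to $(1-\theta)\lambda+\theta q^Tx$. Thus $P(t\mathbf 1-x)$ is always real-rooted, and its roots are positive when $x=e_i$.

By Gårding's theorem [10], the vectors with all roots positive form a convex cone, and $P(x+ix')\ne0$ whenever $x$ is real and $x'$ lies in that cone. Hence $P$ is stable. The nonzero coefficients of a homogeneous stable polynomial have a common phase [11, Theorem 6.1]. Since $P(\mathbf 1)=1$, it generates a stable count law with total $d$.

*Mean and deficit.* Lemma 3.2 gives $\log f(\mathbf 1-tx)=\log G(\mathbf 1-tx)+O(t^3)$. So the first two power sums of the roots of $f_x$ are $d$ times the first two moments of $\mu_x$. By (11), the heat flow fixes the first power sum and adds $sd(d-1)$ to the second. The last substitution fixes the mean and multiplies the variance by $(1-\theta)^2=y$. Therefore $\nu'_x$ has mean $q^Tx$. By (8) and (6),

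$$\operatorname{Var}\nu'_x=y\Big[(1-\alpha)\operatorname{Var}\nu_x+\Big(\frac{3\alpha}4+\gamma\Big)\sigma(x)\Big]=(1-\varepsilon)\operatorname{Var}\nu_x+\frac\varepsilon2\sigma(x).$$

This is (4).

*Root laws.* It suffices to treat normalized $x$. Let $\rho_x$ be the root law of $H$. Then

$$W_1(\nu_x,\mu_x)\le2\alpha\le2\varepsilon,\qquad W_1(\rho_x,\nu'_x)\le\theta\sqrt{\operatorname{Var}\rho_x}\le\theta\sqrt{1+\gamma}\le\varepsilon.$$

It remains to show that $W_1(\mu_x,\rho_x)\le\varepsilon$.

Convolve a $1$-Lipschitz test function with a centered Gaussian density of standard deviation $a=\varepsilon/4>b$. This changes it by at most $a$ on the real line. The result $g$ is entire. Estimating the Gaussian kernel gives $|g'|\le2$ and $|g''|\le4/a$ on $|\operatorname{Im}t|\le a$.

Let $\Gamma$ be the boundary of the $a$-neighborhood of $[-1,1]$; its length is at most six. Near $\Gamma$, the function $\Lambda(t)=\operatorname{Log}(f/G)(t\mathbf 1-x)$ is holomorphic with $|\Lambda|\le1$. Writing $\lambda_j$ for the roots of $f_x$, we have

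$$\Lambda'(t)=\sum_j\frac1{t-\lambda_j}-d\int\frac{d\mu_x(\lambda)}{t-\lambda}.$$

Consequently

$$\Big|\sum_jg(\lambda_j)-d\int g\,d\mu_x\Big|=\Big|\frac1{2\pi i}\oint_\Gamma g'\Lambda\Big|\le2.$$

During the heat flow the roots stay in the convex strip $|\operatorname{Im}t|\le b$. By (11), the average of $g$ over them changes by at most $2\tau d/a\le\varepsilon/100$. Kantorovich duality now gives

$$W_1(\mu_x,\rho_x)\le2a+\frac2d+\frac\varepsilon{100}\le\varepsilon.$$

The three distances sum to at most $4\varepsilon=2\varepsilon\operatorname{osc}x$, which proves (5). □

## 4 From count reduction to attainable covariances

Let $\mathcal M_{m,k}$ be the set of matrices (1) of stable laws with total $k$. Let $\mathcal K_m$ be the closure of $\bigcup_k\mathcal M_{m,k}$.

**Corollary 4.1** (No minimum mass). *There is an absolute constant $C'$ with the following property. For every stable potential, every $0<\varepsilon<1$, and every integer $d\ge C'm^8\varepsilon^{-10}\log^2(2m/\varepsilon)$, some stable law with total $d$ satisfies*

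$$W_1(\nu'_x,\nu_x)\le\varepsilon\operatorname{osc}x\quad(x\in\mathbb R^m),\qquad\max_{i,j}|M'_{ij}-M_{ij}|\le3\varepsilon.$$

*Consequently one algorithm, valid for all $m$, computes the entrywise distance from a rational matrix to $\mathcal K_m$ to any requested accuracy.*

*Proof.* Mix the potential with $\log|m^{-1}\sum_iz_i|$, giving the latter weight $\varepsilon/3$. This moves each root law by at most $(\varepsilon/3)\operatorname{osc}x$ and makes $q_*\ge\varepsilon/(3m)$. Apply Theorem 3.1 with $\varepsilon/3$.

For $x\in[0,1]^m$ the second moments then differ by at most $2\varepsilon$. Taking $x=e_i$, $e_j$ and $e_i+e_j$ bounds the entries.

Thus $\mathcal M_{m,d}$ is within Hausdorff distance $3\varepsilon$ of $\mathcal K_m$. Stability at fixed degree is a first-order condition on the coefficients, so distance to $\mathcal M_{m,d}$ is computable by real quantifier elimination. □

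**Corollary 4.2** (Intrinsic description). *The restrictions to $T$ of stable potentials are exactly the locally uniform limits of functions $k^{-1}\log|p|$, where $p$ generates a stable count law with total $k$. In particular,*

$$\mathcal K_m=\{-\nabla^2\varphi(\mathbf 1):\varphi\text{ is a stable potential}\}.$$

*Proof.* The functions $k^{-1}\log|p|$ are at most $\log\|z\|_\infty$ and vanish at $\mathbf 1$. By the standard compactness theorem for plurisubharmonic functions, every sequence of them has a subsequence converging in $L^1_{\rm loc}$ to a plurisubharmonic function. On $T$ they are pluriharmonic, so the convergence there is locally uniform with all derivatives. Homogeneity and symmetry pass to the limit almost everywhere, hence everywhere. The limit is a stable potential.

Conversely, given $\varphi$, take the laws of Corollary 4.1 with $\varepsilon\to0$. By Lemma 2.1 their potentials converge to $\varphi$ on the positive orthant. On $T$, a stable potential is the real part of a holomorphic function that is real on this orthant, so it is determined by its values there. Every subsequential limit therefore equals $\varphi$ on $T$. □

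Fix a positive $q$, and let $\mathcal D(q)$ be the convex set of deficits of stable potentials with profile $q$. By Corollary 4.2 and [1, Lemma 2.1], its members satisfy $0\preceq D\preceq\Pi$.

**Corollary 4.3** (Exact realization in the interior). *Let $0<\varepsilon\le1/2$. Suppose $D+E\in\mathcal D(q)$ for every symmetric $E$ with $E\sqrt q=0$ and $\|E\|\le\varepsilon$. Then $(q,D)$ is attained exactly at every total $d$ satisfying (3).*

*Proof.* The matrix $E=\frac\varepsilon{1-\varepsilon}(D-\Pi/2)$ has norm at most $\varepsilon$. Apply Theorem 3.1 to a potential with deficit $D+E$. Then (4) equals $D$. □

## 5 Limitations of exact and determinantal reduction

In this section $\operatorname{tr}$ is the normalized trace and $\|X\|_2^2=\operatorname{tr}X^*X$. A count law is *determinantal* if $p(z)=\det(\sum_iz_iB_i)$ for positive semidefinite $k\times k$ matrices with $\sum_iB_i=I$. Such a law is stable, and $M_{ij}=\operatorname{tr}B_iB_j$.

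**Proposition 5.1** (No finite algebraic description). *The set $\mathcal K_8$ is not semialgebraic. In particular, no fixed bound on the total suffices to realize exactly every attainable $M$ on eight categories.*

*Proof.* Let $\Sigma$ be the set of $\beta$ for which four orthogonal projections on a nonzero Hilbert space sum to $\beta I$. By [12], $\Sigma$ is countably infinite, and each of its points is attained by matrices.

Index the categories by $(i,\pm)$, $1\le i\le4$, and put $x_i=4e_{i+}$ and $x_i'=4e_{i-}$. Consider the conditions

$$M(x_i+x_i'-\mathbf 1)=0,\qquad x_i^TMx_i'=0,\qquad M\Big(\sum_ix_i-\beta\mathbf 1\Big)=0.\tag{12}$$

We claim that some $M\in\mathcal K_8$ satisfies them exactly when $\beta\in\Sigma$. Given projections $P_i$ with sum $\beta I$, take $B_{i+}=P_i/4$ and $B_{i-}=(I-P_i)/4$.

For the converse, the Helton–Vinnikov theorem [13, 14] gives, for each stable law and real $x,x'$, real symmetric matrices with

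$$p(t\mathbf 1-ax-a'x')=\det(tI-aX-a'X').$$

The Hoffman–Wielandt inequality then gives $W_2(\nu_x,\nu_{x'})^2\le(x-x')^TM(x-x')$.

Take stable laws whose matrices converge to a solution of (12). Comparing $x_i$ with $\mathbf 1-x_i'$ shows that every limit of $\nu_{x_i}$ is supported on $[0,1]$. Also $\int\lambda(1-\lambda)\,d\nu_{x_i}=x_i^TM(\mathbf 1-x_i)\to0$. So every limit is supported on $\{0,1\}$.

Represent the pairs $(x_1,x_2)$ and $(x_3,x_4)$ by matrices $X_1,\dots,X_4$. They have norm at most four, and $\|X_i^2-X_i\|_2\to0$. The $W_2$ distance between the spectral laws of $X_1+X_2$ and $\beta I-X_3-X_4$ tends to zero. Conjugate the second pair so that these two matrices share an ordered eigenbasis. Then $\|\sum_iX_i-\beta I\|_2\to0$. In a tracial ultraproduct the $X_i$ become projections with sum $\beta I$, which proves the claim.

A countably infinite subset of the line is not the projection of a semialgebraic set. The last assertion follows because each $\mathcal M_{8,k}$ is semialgebraic. □

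The use of scalar sums of projections follows Dykema, Paulsen and Prakash [15]. Transferring spectral statements to hyperbolic polynomials by the Helton–Vinnikov theorem is an idea of Gurvits [16]. The next proposition is a translation of [3] to count laws.

**Proposition 5.2** (No computable determinantal reduction). *Put $\delta=(100m^3)^{-2}$. There is no computable function $N$ such that every determinantal law on $m$ categories with $q_*\ge1/(10m)$ has its matrix $M$ approximated entrywise to within $\delta$ by a determinantal law with total at most $N(m)$.*

*Proof.* From a Turing machine, [3] computes a game with $n$ questions and $l$ answers. Write its payoff as

$$V(E)=\sum c_{xa,x'a'}\operatorname{tr}E_{xa}E_{x'a'},$$

where the $c$'s are nonnegative rationals with sum at most $l^2$. A *strategy* is a family of positive semidefinite matrices with $\sum_aE_{xa}=I$ for every $x$. If the machine does not halt, every strategy has $V\le1/2$. If it halts, the game has a perfect synchronous finite-dimensional strategy. The tracial description of such strategies [17, Theorem 5.5], restricted to a simple summand, then gives a strategy with $V=1$.

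Suppose $N$ exists and the machine halts. By direct sums, give one tenth of the dimension equally to the $l$ constant-answer strategies. Now $V\ge9/10$, and $B_{xa}=E_{xa}/n$ defines a determinantal law with $m=nl$ and $q_*\ge1/(10m)$. Let $B'$ be its approximation of size at most $N(m)$, and put $E'=nB'$. Then $\|E'_{xa}\|\le n$ and $V(E')\ge9/10-m^2\delta$.

Let $S_x=\sum_aE'_{xa}$. The quantity $\|S_x-I\|_2^2$ is the quadratic form of $M'$ at a null vector of $M$ with $\ell^1$ norm at most $2m$. It is therefore at most $4m^2\delta$. Hence the contraction $R_x=\max(S_x,I)^{-1/2}$ satisfies $\|I-R_x\|_2\le m\sqrt\delta$.

Replacing $E'_{xa}$ by $R_xE'_{xa}R_x$ moves it by at most $2nm\sqrt\delta$ in $\|\cdot\|_2$, and changes $V$ by at most $4m^3\sqrt\delta=1/25$. For each $x$ the new matrices sum to at most $I$. Adding the remainder to one answer cannot decrease $V$.

So the machine halts exactly when some strategy of size at most $N(m)$ has $V>1/2$. Quantifier elimination decides this condition, a contradiction. □

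By Theorem 3.1, the same approximation is achieved with total polynomial in $m$ once the approximating law need only be stable.

## 6 A lower bound on the threshold

**Proposition 6.1.** *Let $\varepsilon\le1/4$ and $q_*=1/(2N)$ for a positive integer $N$. Any threshold replacing (3) must be at least $1/(12\varepsilon q_*)$, even if (4) is weakened to $\|D'-D\|\le\varepsilon$.*

*Proof.* The deterministic vector $(1,2N-1)$ has $q_1=q_*$ and $D=\Pi$. A law with total $d$, the same profile, and $\|D'-\Pi\|\le\varepsilon$ has $\operatorname{Var}A_1\le\varepsilon dq_*$.

If $d=jN$ with $j$ odd, then $\mathbb EA_1=j/2$, so $\operatorname{Var}A_1\ge1/4$. This forces $j\ge1/(2\varepsilon)$. The largest odd $j<1/(2\varepsilon)$ is at least $1/(6\varepsilon)$, and the corresponding total fails. □

## 7 Scope

Theorem 3.1 and Proposition 6.1 show that the worst-case threshold is polynomial in $1/(\varepsilon q_*)$. They do not determine its exponents. The constant $C$ is effective but has not been optimized, and no efficiency is claimed for the algorithm in Corollary 4.1.

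The reduction preserves the mean profile exactly, and the deficit and root laws approximately. It need not preserve parity signs, which depend on the exact number of Bernoulli parameters above one half.

## Disclosure of AI assistance

This note was written by an AI system. Its proofs have not been independently refereed or formally verified.
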